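# Optimal Asynchronous Distributed Learning with Sparse Communications and Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strongly convex composite problems whose data are spread over workers that answer a master asynchronously, each answer carrying a random fraction $p$ of the coordinates. Grishchenko, Iutzeler, Malick and Amini proved that $O(\kappa/p)$ epochs halve the error, where $\kappa$ is the condition number. We give an algorithm whose rate, with $M$ balanced workers, corresponds to $O(\sqrt\kappa+\sqrt{1+\kappa/M}/p)$ epochs. It never waits for a worker and needs no bound on the delays.

For general response times and sparsification levels, we determine the best possible rate in elapsed time among zero-respecting methods with random masks, up to a universal constant. Our algorithm attains this rate without knowing the response times. For $\ell_1$-regularized problems, a variant safely discards inactive coordinates. After a time that does not depend on the target accuracy, its rate involves the size of the optimal active set instead of the dimension.

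## 1 Introduction

**Learning with slow machines and short messages.** A master and $M$ workers cooperate to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^M\pi_if_i(x)+r(x),\qquad \pi_i>0,\quad\sum_i\pi_i=1. \tag{1}$$

Only worker $i$ can evaluate the local risk $f_i$, which is $\mu$-strongly convex and $L_i$-smooth. The master handles the regularizer $r$. Workers answer at their own pace, and an answer of worker $i$ contains at most $p_id$ values on average.

Grishchenko, Iutzeler, Malick and Amini [8] designed the algorithm `SPY` for this setting, with $L_i=L$ and $p_i=p$. Their main theorem bounds the mean squared error after $m$ epochs by a multiple of $(1-2\gamma p\mu L/(\mu+L))^m$, for stepsizes $\gamma\le2/(\mu+L)$. An epoch is a period in which every worker answers twice. With $\kappa=L/\mu$, this amounts to order $\kappa/p$ epochs per unit of log-accuracy. The guarantee is not accelerated, it loses the whole factor $p$ saved on each message, and it follows the pace of the slowest worker.

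**Contributions.** Set $\kappa_i=\pi_iL_i/\mu$ and $\kappa=\sum_i\kappa_i$. Our results are expressed with the following norm on $\mathbb R^M$:

$$\Theta_p(\tau)=\max\left\{\ \max_i\frac{\sqrt{1+\kappa_i}}{p_i}\,|\tau_i|\ ,\ \Big(\sum_i\kappa_i\tau_i^2\Big)^{1/2}\right\}. \tag{2}$$

We first introduce an algorithm, `DRIP`, that reaches accuracy $\epsilon$ in $O(\Theta_p(\mathbf 1)\log(R/\epsilon))$ epochs under unbounded delays, where $R$ measures the initial error. If worker $i$ answers within a time $\tau_i$, unknown to the algorithm, the elapsed time is $O(\Theta_p(\tau)\log(R/\epsilon))$ (Theorem 1). We prove that the factor $\Theta_p(\tau)$ is optimal (Theorem 3).

The sum in (2) does not involve the $p_i$, so the costs of asynchrony and sparsification do not multiply. Consequently, `DRIP` can be faster by a power of $M$ than both the best synchronous sparsified method and the best asynchronous dense method (Section 5).

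For $\ell_1$-regularized problems, we then go past this lower bound by adapting the masks. With the same message sizes and the same global guarantee, $p_i$ is eventually replaced in the rate by $\min\{1,p_id/|\mathcal A^\star|\}$, where $\mathcal A^\star$ is the optimal active set (Theorem 4). We bound the time at which this happens.

These results concern a new algorithm rather than `SPY` itself, and the numerical constants are not optimized. Delays may depend on past iterates, but not on masks that the master has not used yet; see the comments after Assumption 2.

**Outline.** Section 2 reviews earlier work. Section 3 contains the algorithm, its analysis and the lower bound. Section 4 treats $\ell_1$ regularization. Section 5 compares the rates on an example.

## 2 Related literature

**On sparsification.** Three lines of work are closest to ours.

- **Asynchronous sparsified methods.** The journal version [9] of [8] allows non-uniform masks and wraps `SPY` in a proximal-point loop, which can be accelerated. Its guarantees are stated in epochs and do not improve with $M$.
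- **Synchronous compressed methods.** Independent masks average out across workers. Combined with a gradient memory [10, 16], this gives order $1/p+\kappa(1+1/(pM))$ rounds [17]. The accelerated method ADIANA [15] needs order $1/p+\sqrt\kappa(1+1/(p\sqrt M))$ rounds, as shown by He, Huang and Yuan [11] together with a matching lower bound. This is the value of (2) for identical workers.
- **Time complexity.** Tyurin, Pozzi, Ilin and Richtárik [21] obtain optimal time bounds with compression and heterogeneous speeds. They consider nonconvex stochastic problems in which all workers share one data distribution.

**On identification.** Finite-time identification is proved in [8] when epochs grow subexponentially. The support-adaptive variant given there has the same guaranteed rate as `SPY`. Our variant relies instead on safe screening [4, 19], with a test built only from the stale partial derivatives that the master already holds.

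**On asynchronous distributed optimization.** Epochs and delay-free guarantees come from [18]. Stepsizes adapted to observed delays appear in [23], and acceleration under a known delay bound in [6].

We borrow several other tools. We accelerate by combining dual averaging [24] with optimistic predictions at averaged points [22, 3], and we treat delay as prediction error, as in [7, 12]. Each worker has its own averaged point, as in [13], and an anchor in the style of Katyusha [1]. Exponential clocks are used for acceleration in [5]. The lower bound uses chain quadratics [20], zero-respecting methods [2], and the observation that masks slow down progress along a chain [11]. To our knowledge, the gradual reading of a sparse message in (6) and the concave term behind (8) are new.

## 3 Accelerated distributed algorithm with sparsification

Section 3.1 describes the method, Section 3.2 proves its rate, and Section 3.3 shows that this rate is optimal. Throughout, we write the objective (1), divided by $\mu$, as $g+\psi$ with

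$$g=\sum_ig_i,\qquad g_i=\frac{\pi_i}{\mu}\Big(f_i-\frac\mu2\|\cdot\|^2\Big),\qquad\psi=\frac12\|\cdot\|^2+\frac r\mu .$$

We denote by $x_{[j]}$ the $j$-th entry of $x$, and by $[x]_S$ the vector $x$ with its entries outside $S$ set to zero.

### 3.1 Asynchronous proximal algorithm with gradual reading

**Notation for asynchronous updates.**

- *For the master.* Iteration $k\ge1$ is triggered by an answer of worker $i^k$, at date $s_k$. The master keeps an internal clock $t_k$, and we set $A_k=e^{t_k}$, $a_k=A_k-A_{k-1}$ and $\theta_k=t_k-t_{k-1}$. For $k\le0$, we set $s_k=t_k=0$.
- *For worker $i$.* The iterations it triggers are $\sigma_i^1<\sigma_i^2<\cdots$, and we set $\sigma_i^0=0$, $\sigma_i^{-1}=-1$. Request $n$ leaves the master at iteration $\sigma_i^n$, and answer $n$ arrives at iteration $\sigma_i^{n+1}$. For $n\ge1$, its $n$-th *block* is $I_i^n=\{k\ge1:\sigma_i^{n-1}\le k<\sigma_i^n\}$.

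We drop the index $i$ when a single worker is concerned. Let

$$B^n=A_{\sigma^n-1},\qquad b^n=B^n-B^{n-1},\qquad X^n=\sum_{l\in I^n}a_lx^l .$$

Thus $B^{-1}=B^0=1$, $b^0=0$ and $b^n=\sum_{l\in I^n}a_l$.

For $k\in I_i^n$, the latest answer of worker $i$ has number $n-2$, and its penultimate exchange is $k-D_i^k:=\sigma_i^{n-2}$. The blocks $I_i^n$ and (if $n\ge2$) $I_i^{n-1}$ are then called *pending*. We write $\mathcal P_k$ for the collection of pending blocks of all workers.

**The clock.** The master advances its clock as far as the age of its information permits:

$$t_k=\max\Big\{t:\ \Theta_p\big((t-t_{k-D_i^k-1})_{i=1,\dots,M}\big)\le\tfrac1{60}\Big\}. \tag{3}$$

This amounts to $M$ linear inequalities and one quadratic inequality in $t$. Since $k-D_i^k$ is nondecreasing in $k$, an induction shows that $t_{k-1}$ is admissible in (3), so $t_k\ge t_{k-1}$.

Put $\nu_i=30\sqrt{1+\kappa_i}$. If $k\in I_i^{n_i}$ for each $i$, then (3) gives

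$$\nu_i\log\frac{A_k}{B_i^{n_i-2}}\le\frac{p_i}2\quad\text{for all }i,\qquad\quad\sum_i\kappa_i\Big(\log\frac{A_k}{B_i^{n_i-2}}\Big)^2\le\frac1{3600}. \tag{4}$$

**Sparsification of local updates.** Each worker starts from $y^0=w^0=0$. Request $n\ge1$ consists of $(B^n,X^n)$. The worker sets $\beta^n=1-(B^{n-1}/B^n)^{\nu_i}$ and $\omega^n=\beta^nB^n-b^n$, and computes

$$y^n=\frac{B^{n-1}y^{n-1}+\omega^nw^{n-1}+2X^n}{(1+\beta^n)B^n},\qquad w^n=(1-\beta^n)w^{n-1}+\beta^ny^n. \tag{5}$$

Let $G^n=\nabla g_i(y^n)$ for $n\ge0$ and $\Delta^n=G^n-G^{n-2}$ for $n\ge1$, with $G^{-1}=\Delta^0=0$. Answer $n$ consists of two sparse vectors:

- the *gradient* $[G^n]_{\mathbf T^n}$, where $\mathbf T^n=\{j:\mathbf E^n_{[j]}\le p_i/2\}$ and the *labels* $\mathbf E^n_{[j]}$ are standard exponential variables;
- the *correction* $[b^n\Delta^n]_{\mathbf S^n}$, where $\mathbf S^n$ contains each coordinate with probability $p_i/2$.

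An answer costs one gradient evaluation and at most $p_id$ values on average. The master obtains the labels from a shared seed.

**Master update.** The master keeps a memory $h_i^k$ for each worker, with $h_i^0=0$. It copies the entries of a gradient into this memory only when the clock reaches their labels. For $k\in I_i^n$ with $n\ge2$,

$$\mathbf R_i^k=\Big\{j:\mathbf E^{n-2}_{i[j]}\le\nu_i\log\frac{A_k}{B_i^{n-1}}\Big\},\qquad h_i^k=h_i^{k-1}+\big[G_i^{n-2}-h_i^{k-1}\big]_{\mathbf R_i^k}. \tag{6}$$

For $n=1$ we take $\mathbf R_i^k=\emptyset$. By (4), $\mathbf R_i^k\subseteq\mathbf T_i^{n-2}$, so only transmitted entries are read. This rule gives every iteration a conditionally unbiased estimate of every worker's latest gradient, however old the message is.

With $q_i^k=1-e^{-\nu_i\theta_k}$ and $v^0=0$, the master accumulates

$$v^k=v^{k-1}+a_k\sum_i\Big(h_i^{k-1}+\frac{h_i^k-h_i^{k-1}}{q_i^k}\Big)+\frac2{p_{i^k}}\times(\text{correction received at }k). \tag{7}$$

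The middle term is zero when $a_k=0$.

For a block $I=I_i^n$, let $c_I=20\kappa_i/B_i^{n-1}$. Let $b_I(k)$ and $X_I(k)$ be the sums of $a_l$ and of $a_lx^l$ over $l\in I$ with $l\le k$. The iterates are $x^0=\operatorname{prox}_{r/\mu}(0)$ and

$$\begin{gathered}
x^k=\operatorname{prox}_{\gamma_kr}\Big(-\frac1{C_k}\Big(v^k+\sum_{I\in\mathcal P_k}c_Ib_I(k)X_I(k-1)\Big)\Big),\\
C_k=A_k-\sum_{I\in\mathcal P_k}c_Ib_I(k)b_I(k-1),\qquad\gamma_k=\frac{A_k}{\mu C_k}.
\end{gathered} \tag{8}$$

We show below that $C_k\ge A_k/2$.

**Distributed implementation.**

> **`DRIP` algorithm**
>
> *Master, for $k=1,2,\dots$*
> 1. Receive an answer from worker $i^k$.
> 2. Send this worker its next request $(B^n,X^n)$, where $k=\sigma_{i^k}^n$.
> 3. Update $t_k$, the $h_i^k$, $v^k$ and $x^k$ by (3), (6), (7) and (8).
>
> *Worker $i$, for $n=0,1,\dots$*
> 1. If $n\ge1$, receive $(B^n,X^n)$ and apply (5).
> 2. Compute $G^n=\nabla g_i(y^n)$.
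> 3. Send $[G^n]_{\mathbf T^n}$ and $[b^n\Delta^n]_{\mathbf S^n}$.

### 3.2 Convergence analysis

**Assumption 1** (On the problem). *Each $f_i$ is $\mu$-strongly convex and $L_i$-smooth, with $\mu>0$. The function $r$ is proper, closed and convex.*

Then $g_i$ is convex and $\kappa_i$-smooth, $\psi$ is $1$-strongly convex, and (1) has a unique solution $x^\star$. We put $G_i^\star=\nabla g_i(x^\star)$ and $v^\star=\sum_iG_i^\star$, so that $-v^\star\in\partial\psi(x^\star)$. The initial error is measured by

$$R=2\|v^\star\|^2+2\kappa\|x^\star\|^2+\sum_i\frac{\|\nabla g_i(0)\|^2}{2\kappa_i}.$$

**Assumption 2** (On the masks and the delays). *We have $p_i\in(0,1]$. All labels and all events $\{j\in\mathbf S_i^n\}$ are mutually independent, and independent of a $\sigma$-field $\mathcal F^0$ describing the computing system. Let $\mathcal F^k$ be generated by $\mathcal F^0$, the masks $\mathbf S$ received up to iteration $k$, and the sets $\mathbf R_i^l$ for $l\le k$. Then $i^{k+1}$ and $s_{k+1}$ are $\mathcal F^k$-measurable. Every worker answers infinitely often, and $s_k\to\infty$.*

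This covers all schedules that are independent of the masks, bounded or not, as well as schedules that react to the iterates. The statement in [8] also lets delays depend on masks in transit. Its proof, however, uses that such a mask keeps its law given the delay, which is an independence of the same kind.

If bounds $\tau_i$ on the response times are known, the restriction can be removed. The master holds each answer until $\tau_i$ after its request, which makes the schedule deterministic.

As in [8, 18], the epochs are defined by $k_0=0$ and $k_{m+1}=\min\{k:k-D_i^k\ge k_m\text{ for all }i\}$. We write $x(s)$ for the latest iterate at date $s$.

**Theorem 1** (Convergence rate). *Under Assumptions 1 and 2, every almost surely finite stopping time $K$ satisfies*

$$\mathbb E\big[e^{t_K}\|x^K-x^\star\|^2\big]\le R. \tag{9}$$

*Moreover:*

*(i) We have $t_{k_m}\ge m/(120\,\Theta_p(\mathbf 1))$. Hence, if $K\ge k_m$,*

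$$\mathbb E\|x^K-x^\star\|^2\le R\exp\Big(-\frac m{120\,\Theta_p(\mathbf 1)}\Big).$$

*(ii) If consecutive exchanges of each worker $i$ are at most $\tau_i$ apart, then $t_k\ge s_k/(180\,\Theta_p(\tau))$. Hence, for all $s\ge0$,*

$$\mathbb E\|x(s)-x^\star\|^2\le2R\exp\Big(-\frac s{180\,\Theta_p(\tau)}\Big).$$

*Proof.* Steps 1 and 2 give pathwise inequalities for the master and for the workers. Step 3 bounds the sparsification noise, Step 4 deduces (9), and Step 5 studies the clock.

By Fatou's lemma, it suffices to prove (9) for bounded $K$. Up to a fixed iteration, the clock and the vectors of the algorithm take finitely many values, so all expectations are finite.

For each worker, we cut the block containing $K$ just after $K$. We define $B^n=A_K$, $X^n$, $y^n$, $G^n$ and $\Delta^n$ for this shortened block by the same formulas as before. Sums over $n$ run from $1$ to this last block. Let

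$$Z^n=X^n-b^nx^\star,\qquad\bar G^0=G^0,\qquad\bar G^n=(1-\beta^n)\bar G^{n-1}+\beta^nG^n,$$

$$U_i=\sum_nB^{n-1}\|\Delta^n\|^2,\qquad V_i=\sum_nb^n\|G^n-\bar G^{n-1}\|^2 .$$

By (4), $\delta=\log(B^n/B^{n-1})$ satisfies $\nu_i\delta\le p_i/2$, and $\nu_i\ge30$. We also have $b^n=(1-e^{-\delta})B^n\le\delta B^n$ and $\frac34\nu_i\delta\le\beta^n\le\nu_i(1-e^{-\delta})$. Therefore

$$B^n\le1.02\,B^{n-1},\qquad b^n\le\frac{0.51\,p_i}{\nu_i}B^{n-1},\qquad\beta^nB^n\le\nu_ib^n,\qquad\omega^n\ge\frac{\nu_i}2b^n. \tag{10}$$

*Step 1: the master.* Define

$$P_k(u)=\sum_{I\in\mathcal P_k}\frac{c_I}2\|b_I(k)u-X_I(k)\|^2,\qquad\Phi_k(u)=A_k\big(\psi(u)-\psi(x^\star)\big)+\langle v^k,u-x^\star\rangle-P_k(u),$$

with $P_0=0$. Let $\ell_i\le1/60$ denote the logarithm in (4). The pending blocks of worker $i$ have total weight at most $\ell_iA_k$, and they satisfy $c_I\le20\kappa_ie^{\ell_i}/A_k$. Hence

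$$\sum_{I\in\mathcal P_k}c_Ib_I(k)^2\le21A_k\sum_i\kappa_i\ell_i^2\le A_k/2 .$$

So $\Phi_k$ is $(A_k/2)$-strongly convex, and $C_k\ge A_k/2$.

For every block, $b_I(k)x^k-X_I(k)=b_I(k-1)x^k-X_I(k-1)$. With this identity, the optimality condition of (8) reads $0\in A_k\partial\psi(x^k)+v^k-\nabla P_k(x^k)$. Thus $x^k$ minimizes $\Phi_k$, and

$$\Phi_k(u)\ge\Phi_k(x^k)+\frac{A_k}4\|u-x^k\|^2. \tag{11}$$

We also have $\Phi_0(x^0)=\min\psi-\psi(x^\star)\ge-\frac12\|v^\star\|^2$.

Suppose that $k\in I_i^{n_i}$ for each $i$. Let $J$ be the block that stops being pending at iteration $k$, with associated quantities $b_J,X_J,\Delta_J$. If there is no such block, the corresponding terms below are zero. Define the noise $\xi^k$ by

$$v^k-v^{k-1}=a_k\sum_iG_i^{n_i-2}+b_J\Delta_J+\xi^k .$$

The same identity gives $P_k(x^k)=P_{k-1}(x^k)-\frac{c_J}2\|b_Jx^k-X_J\|^2$. We use this equality, the bound $\psi(x^k)-\psi(x^\star)\ge-\langle v^\star,x^k-x^\star\rangle$, and (11) at index $k-1$ with $u=x^k$. This yields

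$$\begin{aligned}
\Phi_k(x^k)-\Phi_{k-1}(x^{k-1})\ge{}&a_k\sum_i\langle G_i^{n_i-2}-G_i^\star,x^k-x^\star\rangle\\
&+b_J\langle\Delta_J,x^k-x^\star\rangle+\frac{c_J}2\|b_Jx^k-X_J\|^2\\
&+\langle\xi^k,x^k-x^\star\rangle+\frac{A_{k-1}}4\|x^k-x^{k-1}\|^2 .
\end{aligned}$$

The third line is at least $\langle\xi^k,x^{k-1}-x^\star\rangle-\|\xi^k\|^2/A_{k-1}$. For the second line, Young's inequality shows that, for any block $I=I_i^n$ and any $u$,

$$b^n\langle\Delta^n,u-x^\star\rangle+\frac{c_I}2\|b^nu-X^n\|^2\ge\langle\Delta^n,Z^n\rangle-\frac{B^{n-1}\|\Delta^n\|^2}{40\kappa_i}. \tag{12}$$

We now sum over $k\le K$. The first lines add up to $\sum_i\sum_n\langle G_i^{n-2}-G_i^\star,Z_i^n\rangle$. By (11) with $u=x^\star$,

$$\frac{A_K}4\|x^K-x^\star\|^2\le-\Phi_K(x^K)-P_K(x^\star).$$

Each term of $P_K(x^\star)$ is the left side of (12) at $u=x^\star$. So (12) applies exactly once to every block, whether or not it is still pending at $K$. Since $G^{n-2}+\Delta^n=G^n$, we obtain

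$$\frac{A_K}4\|x^K-x^\star\|^2\le\frac{\|v^\star\|^2}2+\sum_{k\le K}\Big(\frac{\|\xi^k\|^2}{A_{k-1}}-\langle\xi^k,x^{k-1}-x^\star\rangle\Big)+\sum_i\Big(\frac{U_i}{40\kappa_i}-\sum_n\langle G_i^n-G_i^\star,Z_i^n\rangle\Big). \tag{13}$$

*Step 2: the workers.* Fix $i$, and let $\tilde g(y)=g_i(y)-g_i(x^\star)-\langle G_i^\star,y-x^\star\rangle\ge0$. Convexity and $\kappa_i$-smoothness give, for all $z$ [20, Theorem 2.1.5],

$$\tilde g(z)\ge\tilde g(y^n)+\langle G^n-G_i^\star,z-y^n\rangle+\frac1{2\kappa_i}\|\nabla g_i(z)-G^n\|^2 .$$

The anchor $w^{n-1}$ is a convex combination of $y^0,\dots,y^{n-1}$, and $\bar G^{n-1}$ is the same combination of their gradients. Let $\bar g^{n-1}$ be the same combination of the values of $\tilde g$. By Jensen's inequality, the last display remains true with $(\bar g^{n-1},w^{n-1},\bar G^{n-1})$ in place of $(\tilde g(z),z,\nabla g_i(z))$.

We add this averaged inequality with weight $\omega^n$, the inequality at $z=y^{n-1}$ with weight $B^{n-1}$, and the inequality at $z=x^\star$ with weight $2b^n$. These weights sum to $(1+\beta^n)B^n$. By (5), the weighted sum of the vectors $z-y^n$ is $-2Z^n$. Hence

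$$\begin{aligned}
B^{n-1}\tilde g(y^{n-1})+\omega^n\bar g^{n-1}-(1+\beta^n)B^n\tilde g(y^n)\ge{}&-2\langle G^n-G_i^\star,Z^n\rangle\\
&+\frac{B^{n-1}\|G^n-G^{n-1}\|^2+\omega^n\|G^n-\bar G^{n-1}\|^2}{2\kappa_i}.
\end{aligned}$$

Since $(1-\beta^n)B^n=B^{n-1}-\omega^n$, the left side equals $\Psi^{n-1}-\Psi^n$, where $\Psi^n=B^n(\tilde g(y^n)+\bar g^n)\ge0$. Note that $\Psi^0=2\tilde g(0)\le\kappa_i\|x^\star\|^2$.

Splitting $\Delta^n$ into two consecutive differences and using (10) gives

$$U_i\le5\sum_nB^{n-1}\|G^n-G^{n-1}\|^2+2\|G^0\|^2 .$$

Summing over $n$ and using $\omega^n\ge\nu_ib^n/2$, we get

$$\sum_n\langle G^n-G_i^\star,Z^n\rangle\ge\frac{U_i}{20\kappa_i}+\frac{\nu_iV_i}{8\kappa_i}-\frac{\kappa_i}2\|x^\star\|^2-\frac{\|G_i^0\|^2}{10\kappa_i}. \tag{14}$$

*Step 3: the noise.* The clock $t_k$, the indices $n_i$, and the vectors $G^n,\bar G^n$ of all requests sent up to iteration $k$ are $\mathcal F^{k-1}$-measurable.

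By Assumption 2, the past reveals nothing about the masks $\mathbf S$ not yet received. Of an unread label, it reveals only that the label exceeds its last threshold. The exponential law has no memory. So, given $\mathcal F^{k-1}$, the unread coordinates of worker $i$'s latest answer enter $\mathbf R_i^k$ with probability $q_i^k$. They do so independently across coordinates and workers, and independently of the incoming mask $\mathbf S$. On the coordinates already read, and throughout the first block, $h_i^{k-1}$ agrees with $G_i^{n_i-2}$.

It follows that $\mathbb E[\xi^k|\mathcal F^{k-1}]=0$ and that the variances add up. Since

$$\frac{1-q_i^k}{q_i^k}=\frac1{e^{\nu_i\theta_k}-1}\le\frac{A_{k-1}}{\nu_ia_k}\qquad\text{when }a_k>0,$$

we find

$$\frac{\mathbb E[\|\xi^k\|^2|\mathcal F^{k-1}]}{A_{k-1}}\le\sum_i\frac{a_k}{\nu_i}\|G_i^{n_i-2}-h_i^{k-1}\|^2+\frac{2b_J^2\|\Delta_J\|^2}{p_{i^k}A_{k-1}}. \tag{15}$$

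By (10), the last term, summed over $k\le K$, is at most $\sum_i0.6\,U_i/\nu_i^2$.

To bound the first term, fix $i$ and write $\nu=\nu_i$. For $k\in I^n$, put

$$H_k=\|h^{k-1}-\bar G^{n-1}\|^2,\qquad\Gamma^n=\|G^{n-2}-\bar G^{n-1}\|^2,$$

$$Y_k^-=A_{k-1}\Big(\frac{A_{k-1}}{B^{n-1}}\Big)^{\nu/2}H_k,\qquad Y_k=A_k\Big(\frac{A_k}{B^{n-1}}\Big)^{\nu/2}\|h^k-\bar G^{n-1}\|^2 .$$

The conditional mean of $\|h^k-\bar G^{n-1}\|^2$ is $(1-q^k)H_k+q^k\Gamma^n$. From $\nu\ge30$ and $\nu\theta_k\le1/2$ we get

$$A_{k-1}\big(1-e^{-(\nu/2-1)\theta_k}\big)\ge0.4\,\nu\theta_kA_{k-1}\ge\nu a_k/3 .$$

Moreover $q^kA_k\le\nu a_k$, and $(A_k/B^{n-1})^{\nu/2}\le e^{1/4}\le4/3$ by (4). Therefore

$$\mathbb E[Y_k|\mathcal F^{k-1}]\le Y_k^--\frac\nu3a_kH_k+\frac{4\nu}3a_k\Gamma^n .$$

Within a block, $Y_{k+1}^-=Y_k$. Suppose now that $k$ ends block $n$, and let $\alpha=(B^{n-1}/B^n)^{\nu/2}$, so that $\beta^n=1-\alpha^2\le2(1-\alpha)$. The inequality $\|u+u'\|^2\le\|u\|^2/\alpha+\|u'\|^2/(1-\alpha)$ and (10) give

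$$Y_{k+1}^-=B^n\|h^k-\bar G^n\|^2\le Y_k+2\nu b^n\|G^n-\bar G^{n-1}\|^2 .$$

This also holds, with equality, when $\alpha=1$. Since $Y_1^-=\|G^0\|^2$, we have $\sum_{k\le K}(Y_k^--Y_k)\le\|G^0\|^2+2\nu V_i$. As $\{k\le K\}\in\mathcal F^{k-1}$, taking expectations gives

$$\mathbb E\sum_{k\le K}a_kH_k\le\frac3\nu\|G^0\|^2+\mathbb E\Big[6V_i+4\sum_nb^n\Gamma^n\Big].$$

Next, $\|G^{n-2}-h^{k-1}\|^2\le2H_k+2\Gamma^n$ and $\Gamma^n\le2\|\Delta^n\|^2+2\|G^n-\bar G^{n-1}\|^2$. Hence

$$\mathbb E\sum_{k\le K}a_k\|G^{n-2}-h^{k-1}\|^2\le\frac6\nu\|G^0\|^2+\mathbb E\Big[32V_i+20\sum_nb^n\|\Delta^n\|^2\Big].$$

By (10), $\sum_nb^n\|\Delta^n\|^2\le0.51\,U_i/\nu$. Inserting these bounds in (15), we conclude that

$$\mathbb E\sum_{k\le K}\frac{\|\xi^k\|^2}{A_{k-1}}\le\sum_i\frac{\mathbb E[11U_i+32\nu_iV_i]+6\|G_i^0\|^2}{\nu_i^2}. \tag{16}$$

*Step 4: proof of (9).* Take expectations in (13). The inner products with $\xi^k$ have zero mean. We insert (14) and (16), and use $\nu_i^2\ge900\kappa_i$.

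The coefficient of $\mathbb EU_i/\kappa_i$ is at most $\frac{11}{900}+\frac1{40}-\frac1{20}<0$. That of $\nu_i\mathbb EV_i/\kappa_i$ is at most $\frac{32}{900}-\frac18<0$. What remains is

$$\frac14\mathbb E\big[A_K\|x^K-x^\star\|^2\big]\le\frac{\|v^\star\|^2}2+\frac\kappa2\|x^\star\|^2+\Big(\frac1{10}+\frac1{150}\Big)\sum_i\frac{\|G_i^0\|^2}{\kappa_i}\le\frac R4 .$$

*Step 5: the clock.* Let $(u_k)$ be nondecreasing, with $u_k=0$ for $k\le0$. We claim that

$$\Theta_p\big((u_k-u_{k-D_i^k-1})_i\big)\le\tfrac1{60}\ \text{ for all }k\quad\Longrightarrow\quad t_k\ge u_k\ \text{ for all }k. \tag{17}$$

We argue by induction on $k$. There is nothing to prove if $u_k\le t_{k-1}$. Otherwise $0\le u_k-t_{k-D_i^k-1}\le u_k-u_{k-D_i^k-1}$ for all $i$, so $u_k$ is admissible in (3).

For (i), take $u_k=m/(120\,\Theta_p(\mathbf 1))$ when $k\in[k_m,k_{m+1})$. If $m\ge2$, then $k-D_i^k-1\ge k_{m-1}-1\ge k_{m-2}$. The two indices in (17) are thus at most two epochs apart, and (17) applies.

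For (ii), take $u_k=s_k/(180\,\Theta_p(\tau))$. We have $s_k-s_{k-D_i^k}\le2\tau_i$, and any two consecutive iterations are at most $\tau_i$ apart. So $s_k-s_{k-D_i^k-1}\le3\tau_i$, and (17) applies. Finally, $K=\max\{k\ge0:s_k\le s\}$ is a stopping time with $s_K\ge s-\tau_1\ge s-\Theta_p(\tau)$, and (9) gives the result. □

We now specialize the theorem to the setting of [8].

**Corollary 2.** *Under Assumptions 1 and 2, let $L_i=L$ and $p_i=p$. Put $R_0=\|x^\star\|^2+\max_i\|\nabla f_i(x^\star)\|^2/L^2$. For $0<\epsilon\le R_0$, `DRIP` reaches mean squared error $\epsilon$ within*

$$O\left(\Big(\sqrt\kappa+\frac{\sqrt{1+\kappa\max_i\pi_i}}p\Big)\log\frac{7\kappa^2R_0}\epsilon\right)\ \text{epochs}.$$

*Proof.* We have $v^\star=\sum_i\pi_i\nabla f_i(x^\star)/\mu-x^\star$ and $\|\nabla f_i(0)\|\le\|\nabla f_i(x^\star)\|+L\|x^\star\|$. These give $R\le7\kappa^2R_0$. Apply Theorem 1(i). □

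The corresponding factor in [8] is $\kappa/p$. With balanced data, our bound has the order $\sqrt\kappa$ of the dense accelerated gradient method as soon as $p\ge\min\{M,\kappa\}^{-1/2}$. A rate per iteration under bounded delays follows from Theorem 1(ii) with $s_k=k$.

### 3.3 Optimality of the rate

Let $r=0$. Suppose that worker $i$ handles one request at a time and answers it after a time $\tau_i$. Let $\mathcal K(s)$ be the set of coordinates in which the master has received a nonzero value by date $s$. We call a method *zero-respecting with budgets $p$* if the following hold.

- Its output $x(s)$ is supported in $\mathcal K(s)$.
- For a request sent at date $s$, the worker evaluates any number of gradients at points supported in $\mathcal K(s)$. It returns vectors supported in the union of $\mathcal K(s)$ and the supports of the gradients it has computed so far.
- These vectors are restricted to a mask that, given the history up to the request, contains each coordinate with probability at most $p_i$.

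Such a method may be randomized, know $\tau$, and leave workers idle. The class contains `DRIP`, as well as `SPY` and randomly sparsified ADIANA started at zero. It excludes local steps and masks chosen from the data.

**Theorem 3** (Lower bound). *Suppose that for each $i$ we have $L_i\ge2\mu$, and that $p_i\le1/2$ or $\kappa_i\ge1$. There is $c>0$, depending only on $\mu$ and $(\pi_i,L_i,p_i,\tau_i)_i$, with the following property. For every $s\ge0$, there is a quadratic problem satisfying Assumption 1, with $R>0$, on which every zero-respecting method with budgets $p$ has*

$$\mathbb E\|x(s)-x^\star\|^2\ge c\,R\exp\Big(-\frac{32\,s}{\Theta_p(\tau)}\Big).$$

*Proof.* We first build a family of problems. Choose integers $n_i\ge1$, weights $\alpha_i\in[0,\kappa_i/8]$ that are not all zero, and an integer $N>\bar n=\max_in_i$. Let $d=2N+1$, with indices $0,\dots,2N$ taken modulo $d$. Define $\vartheta>0$ by

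$$\sum_i2\alpha_i\big(\cosh(\vartheta n_i)-1\big)=1,\qquad\text{so that}\qquad\vartheta\le\Big(\sum_i\alpha_in_i^2\Big)^{-1/2}.$$

Set $x^\star_{[j]}=e^{-\vartheta j}$ for $0\le j\le2N$, and

$$z_{[j]}=x^\star_{[j]}+\sum_i\alpha_i\big(2x^\star_{[j]}-x^\star_{[j+n_i]}-x^\star_{[j-n_i]}\big),\qquad g_i(x)=\frac{\alpha_i}2\sum_j(x_{[j]}-x_{[j+n_i]})^2-\pi_i\langle z,x\rangle .$$

The corresponding $f_i$ is $\mu$-strongly convex, with smoothness at most $\mu+4\alpha_i\mu/\pi_i\le L_i$. The solution is $x^\star$ by the definition of $z$. Both $\|x^\star\|$ and $\|z\|\le(1+\kappa)\|x^\star\|$ are bounded independently of $N$, and hence so is $R$. It thus suffices to prove the bound without the factor $R$.

Give coordinate $j$ the *level* $\max\{0,N-\bar n-|j-N|\}$, which is $1$-Lipschitz along the cycle. By the choice of $\vartheta$, $z$ vanishes on all coordinates of positive level. Let $\phi(s)$ be the highest level in $\mathcal K(s)$, or $0$ if this set is empty.

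An answer of worker $i$ to a request of date $s'$ involves only levels up to $\phi(s')+n_i$, and only levels up to $\phi(s')$ if $\alpha_i=0$. If $\phi(s)<N-\bar n$, then $x(s)_{[N]}=0$, and the squared error is at least $e^{-2\vartheta N}$.

Write $\Theta=\Theta_p(\tau)$. There are three cases.

*Case 1: $\Theta^2=\sum_i\kappa_i\tau_i^2$.* Let $\tau_0=\min_i\tau_i$, $n_i=\lfloor\tau_i/\tau_0\rfloor$ and $\alpha_i=\kappa_i/8$. Since $n_i\ge\tau_i/(2\tau_0)$, we have $\vartheta\le\sqrt{32}\,\tau_0/\Theta$. An induction over the arrivals gives $\phi(s)\le s/\tau_0$. With $N=\lfloor s/\tau_0\rfloor+\bar n+1$, the squared error is at least $e^{-2\vartheta(\bar n+1)}e^{-12s/\Theta}$.

*Case 2: $\Theta=\tau_i\sqrt{1+\kappa_i}/p_i$ with $\kappa_i\ge1$.* Take $\alpha_i=\kappa_i/8$, all other weights zero, and $n_1=\dots=n_M=1$. Then $\vartheta\le4/\sqrt{1+\kappa_i}$. Only worker $i$ can raise $\phi$, by one level at a time. To do so, its mask must contain one of at most two given coordinates. Thus $\mathbb E\phi(s)\le2p_is/\tau_i$.

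Take $N=\lfloor4p_is/\tau_i\rfloor+2$. Markov's inequality gives $\phi(s)<N-1$ with probability at least $1/2$. The mean squared error is at least $\frac12e^{-4\vartheta}e^{-32s/\Theta}$.

*Case 3: $\Theta=\tau_i\sqrt{1+\kappa_i}/p_i$ with $\kappa_i<1$.* Here $p_i\le1/2$. Take instead $d=1$, $g_i(x)=-x$, and all other $g_{i'}=0$, so that $x^\star=1$. The set $\mathcal K(s)$ is empty with probability at least $(1-p_i)^{s/\tau_i}\ge e^{-2p_is/\tau_i}\ge e^{-3s/\Theta}$. On this event the squared error is $1$. □

Theorems 1 and 3 determine the optimal exponent up to a universal factor. Taking $\tau=\mathbf 1$ shows that the exponent per epoch is optimal as well.

## 4 Identification and sparsity for $\ell_1$-regularized problems

Theorem 3 applies to masks that treat all coordinates blindly. When $r=\lambda\|\cdot\|_1$, the master can prove that some coordinates vanish at the solution and spend the budget on the others.

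### 4.1 Safe dimension reduction

Let $\mathrm{ST}=\operatorname{prox}_{r/\mu}$ be the soft-thresholding operator, so that $x^\star=\mathrm{ST}(-v^\star)$. The optimal active set is

$$\mathcal A^\star=\big\{j:|v^\star_{[j]}|\ge\lambda/\mu\big\}=\Big\{j:\Big|\sum_i\pi_i\nabla f_i(x^\star)_{[j]}\Big|=\lambda\Big\}.$$

It contains $\operatorname{supp}(x^\star)$, with equality under the usual non-degeneracy condition [14], which we do not require. We assume that some coordinate lies outside $\mathcal A^\star$, and define the margin

$$\zeta=\min_{j\notin\mathcal A^\star}\big(\lambda/\mu-|v^\star_{[j]}|\big)>0 .$$

The variant `DRIP-DR` maintains a set $\mathcal A^k$, starting from $\mathcal A^0=\mathcal A^1=\{1,\dots,d\}$. It differs from `DRIP` as follows.

> **`DRIP-DR` algorithm**
>
> 1. A request sent at iteration $k$ is answered only on $\mathcal A^k$, with $p_i$ replaced by $\min\{1,p_id/|\mathcal A^k|\}$ (by $1$ if $\mathcal A^k$ is empty).
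> 2. For each worker, the clock (3) uses the probability of its latest answer, initially $p_i$.
> 3. The entries of $x^k$ outside $\mathcal A^k$ are set to zero.
> 4. After iteration $k$, let $h^k=\sum_ih_i^k$. Let $\rho^k$ be the largest distance from $x^k$ to a point at which a stored entry $h^k_{i[j]}$, $j\in\mathcal A^k$, was computed. Set $\rho^k=\infty$ if one of these entries has never been read. Then
>
> $$\varepsilon^k=\kappa\big\|x^k-[\mathrm{ST}(-h^k)]_{\mathcal A^k}\big\|+2\sqrt d\,\kappa^2\rho^k,\qquad\mathcal A^{k+1}=\big\{j\in\mathcal A^k:|h^k_{[j]}|+\varepsilon^k\ge\lambda/\mu\big\}.$$

Answers still contain at most $p_id$ values on average. The master can reproduce the points $y_i^n$ from (5), so the test needs no communication. Announcing the discarded coordinates costs at most $d$ indices per worker over the whole run.

### 4.2 Identification time and resulting rate

**Theorem 4** (Identification and rate of `DRIP-DR`). *Let Assumptions 1 and 2 hold, each mask being drawn afresh with its current probability. Let $r=\lambda\|\cdot\|_1$ and $p_i^\star=\min\{1,p_id/|\mathcal A^\star|\}$.*

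*(a) We have $\mathcal A^\star\subseteq\mathcal A^k$ for all $k$, and all conclusions of Theorem 1 hold.*

*(b) Almost surely, for all large $k$,*

$$\operatorname{supp}(x^\star)\subseteq\operatorname{supp}(x^k)\subseteq\mathcal A^k=\mathcal A^\star .$$

*(c) Suppose that response times are bounded as in Theorem 1(ii). For $\eta\in(0,1/2)$, let*

$$T=\log\Big(2+\frac{529\,d\kappa^4R}{\eta\zeta^2}\Big),\qquad T'=\log\frac{Md}\eta,\qquad s^\dagger=\big(180(T+T')+3\big)\,\Theta_p(\tau).$$

*With probability at least $1-2\eta$, every iteration with $s_k>s^\dagger$ satisfies $\mathcal A^k=\mathcal A^\star$ and*

$$\|x^k-x^\star\|^2\le\frac R\eta\exp\Big(-\frac{s_k-s^\dagger}{180\,\Theta_{p^\star}(\tau)}\Big).$$

*Proof.* We show in turn that the test is safe, that Theorem 1 carries over, that the test eventually succeeds, and that the clock then speeds up.

*Safety.* Suppose that $\mathcal A^\star\subseteq\mathcal A^k$, and let $x^+=[\mathrm{ST}(-\nabla g(x^k))]_{\mathcal A^k}$. Soft-thresholding is nondecreasing in each coordinate, and $x^+-x^\star$ is supported in $\mathcal A^k$. So $\langle\nabla g(x^k)-v^\star,x^+-x^\star\rangle\le0$. By cocoercivity of $\nabla g$,

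$$\frac1\kappa\|\nabla g(x^k)-v^\star\|^2\le\langle\nabla g(x^k)-v^\star,x^k-x^\star\rangle\le\langle\nabla g(x^k)-v^\star,x^k-x^+\rangle .$$

Hence $\|\nabla g(x^k)-v^\star\|\le\kappa\|x^k-x^+\|$.

For $j\in\mathcal A^k$, smoothness gives $|h^k_{[j]}-\nabla g(x^k)_{[j]}|\le\kappa\rho^k$. In particular, $x^+$ is within $\sqrt d\,\kappa\rho^k$ of $[\mathrm{ST}(-h^k)]_{\mathcal A^k}$. Since $\kappa\ge1$, these bounds imply $|h^k_{[j]}-v^\star_{[j]}|\le\varepsilon^k$ on $\mathcal A^k$. Every discarded coordinate therefore has $|v^\star_{[j]}|<\lambda/\mu$, and $\mathcal A^\star\subseteq\mathcal A^{k+1}$.

*Proof of (a).* For the analysis, we draw labels and masks for the discarded coordinates too, and keep updating them in (6) and (7). This does not affect the iterates or the test, because (8) acts coordinatewise. Two differences with `DRIP` remain.

First, $x^k$ now minimizes $\Phi_k$ among vectors supported in $\mathcal A^k$, so (11) holds for such vectors. We used (11) only at $u=x^{k+1}$ and $u=x^\star$, which are both supported in $\mathcal A^k$.

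Second, the probabilities increase along the run, each being fixed when its request is sent. The norm in (3) can then only decrease, so the clock remains nondecreasing. For $k\in I^n$, (4) holds with the probability of answer $n-2$, so only transmitted entries are read. This probability is at most that of answer $n$. Hence (10) holds with the probability of answer $n$, which is the one appearing in (15).

Steps 1 to 4 are thus unchanged. Implication (17) holds with the norm in force at each iteration, and this norm is at most $\Theta_p$. This proves (a).

*Success of the test.* Let $\bar R=\sqrt{R/\eta}$. Apply (9) to the first $k$ with $A_k\|x^k-x^\star\|^2>\bar R^2$, truncated at an arbitrary horizon. This shows that, with probability at least $1-\eta$,

$$\|x^k-x^\star\|\le\bar Re^{-t_k/2}\quad\text{for all }k. \tag{18}$$

By (5) and the triangle inequality, $B^n(\|y^n-x^\star\|+\|w^n-x^\star\|)$ increases by at most $2\sum_{l\in I^n}a_l\|x^l-x^\star\|$ from $n-1$ to $n$. We have $\sum_{l\le k}a_lA_l^{-1/2}\le2(\sqrt{A_k}-1)$ and $\|x^\star\|\le\bar R$. So (18) implies

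$$\|y_i^n-x^\star\|\le4\bar R\big/\sqrt{B_i^n}\quad\text{for all }i,n. \tag{19}$$

Let $K_1$ and $K_2$ be the first iterations at which the clock reaches $T$ and $T+T'$. They are finite by Theorem 1(i). Since $T>1/60$, all first blocks end before $K_1$.

For $k\ge K_1$, the conditional probability that $j\notin\mathbf R_i^k$ is at most $e^{-\nu_i\theta_k}$. Hence the product of $e^{\nu_i\theta_l}\mathbf 1\{j\notin\mathbf R_i^l\}$ over $K_1\le l\le k$ is a nonnegative supermartingale. As $\sum_{l=K_1}^{K_2}\theta_l\ge T'$, the probability that $j\notin\mathbf R_i^k$ throughout $[K_1,K_2]$ is at most $e^{-T'}$. By a union bound, with probability at least $1-\eta$, every pair $(i,j)$ satisfies $j\in\mathbf R_i^k$ for some $k$ in this interval.

Assume this event and (18), and put $\chi=\bar Re^{-T/2}$. By (4), every entry stored at iteration $K_2$ was computed at a point $y_i^n$ with $B_i^n\ge e^{T-1/60}$. By (19), this point is within $5\chi$ of $x^\star$. At $k=K_2$ we thus have

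$$\rho^k\le6\chi,\qquad|h^k_{[j]}-v^\star_{[j]}|\le5\kappa\chi,\qquad\varepsilon^k\le\kappa\big(\chi+5\sqrt d\,\kappa\chi\big)+12\sqrt d\,\kappa^2\chi\le18\sqrt d\,\kappa^2\chi .$$

The choice of $T$ gives $23\sqrt d\,\kappa^2\chi<\zeta$. So every $j\notin\mathcal A^\star$ is discarded, and $\mathcal A^k=\mathcal A^\star$ for $k>K_2$. Moreover $x^k\to x^\star$ by (18), since $t_k\to\infty$. As $\eta$ is arbitrary, (b) follows.

*Proof of (c).* By Theorem 1(ii), $s_{K_2-1}\le180(T+T')\Theta_p(\tau)$. Each $\tau_i$ is at most $\Theta_p(\tau)$. So, by date $s^\dagger$, every worker has made two exchanges after iteration $K_2$. The clock therefore uses $\Theta_{p^\star}$ whenever $s_k>s^\dagger$. Apply (17) to $u_k=\max\{0,s_k-s^\dagger\}/(180\,\Theta_{p^\star}(\tau))$, and conclude with (18). □

Part (b) needs no condition on the growth of the epochs. It also shows that the requests $X^n$ are eventually supported in $\mathcal A^\star$, so messages become sparse in both directions.

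By part (c), if $p_id\ge|\mathcal A^\star|$ for all $i$, sparsification adds to the time bound only the term $s^\dagger$, which is independent of the accuracy. With equal response times, order $\sqrt\kappa$ epochs per unit of log-accuracy then suffice, compared with $\kappa/p$ in the bound for the adaptive method of [8].

## 5 Illustration of the rates

Take balanced data, $L_i=L$, $\kappa\ge M\ge16$ and $p_i=p=M^{-1/4}$. Let $\lfloor\sqrt M\rfloor$ workers answer in time $M^{1/4}$, and the others in time $1$. Suppose that transmission dominates the response times, so that a dense answer takes $1/p$ times longer. The table gives the order of the time needed per unit of log-accuracy.

| Method | Time | Source |
|---|---|---|
| `SPY`, guaranteed bound | $\sqrt M\,\kappa$ | [8] |
| Any synchronous zero-respecting sparsified method | at least $M^{1/4}\sqrt\kappa$ | Theorem 3, with all $\tau_i=M^{1/4}$ |
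| Any asynchronous zero-respecting dense method | at least $M^{1/4}\sqrt\kappa$ | Theorem 3, with budgets $1$ and times $\tau_i/p$ |
| `DRIP` | $\sqrt\kappa$ | Theorem 1, since $\Theta_p(\tau)\le\sqrt{2\kappa}$ |

In this example, the optimal order is reached only by using asynchrony and sparsification together.

## 6 Conclusion

For strongly convex problems, the norm $\Theta_p(\tau)$ gives the optimal time scale of asynchronous zero-respecting methods with random sparse answers. One algorithm attains it without knowledge of the delays. With an $\ell_1$ penalty, the same algorithm can safely reduce the dimension and replace $d$ by the size of the active set in its final rate. We leave open whether the optimal rate can be kept when the response times are both unknown and dependent on the masks in transit.
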